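# A note on a short proof of the rates of wavelet estimators of regression derivatives under random design

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chesneau (2014) bounded the mean integrated squared error of a hard thresholding wavelet estimator of the $m$-th derivative of a regression function by $C(\ln n/n)^{2s/(2s+2m+1)}$ over Besov balls $B^s_{p,r}(M)$. The design density is known and bounded from below, the noise has finite variance, the derivative is bounded, and zero boundary conditions hold. We give a short, self-contained proof in which one elementary inequality replaces the usual truncation bias, fourth moment and large deviation estimates. For $p<2$, it needs $s>(2m+1)(1/p-1/2)$ instead of $s>(2m+1)/p$. We also reprove the two theorems of that paper on linear estimators, with a sharper bound when the design density is unknown.

**AMS 2000 subject classifications:** 62G07, 62G20.

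**Keywords and phrases:** Nonparametric regression, Derivative estimation, Wavelets, Besov balls, Hard thresholding, Oracle inequality.

## 1. Introduction

Suppose that we observe $(Y_1,X_1),\dots,(Y_n,X_n)$, $n\ge2$, with

$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n.\tag{1.1}$$

The pairs $(X_i,\xi_i)$ are i.i.d., and $X_1$ has a density $g$ on $[0,1]$. The noise $\xi_1$ is independent of $X_1$, centered and square integrable. The target is the derivative $f^{(m)}$, for a fixed integer $m\ge0$, and the risk is the mean integrated squared error (MISE).

Building on Prakasa Rao (1996), Chesneau (2014) studied three wavelet estimators in this model. The main result there, Theorem 3.2, concerns an adaptive estimator which truncates the observations and then thresholds the empirical coefficients. It is deduced from a general theorem of Chaubey *et al.* (2013), quoted without proof.

The established route to such theorems goes back to Donoho *et al.* (1996) and Delyon and Juditsky (1996); see also Chesneau and Lecué (2006, Theorem 2). One bounds the bias due to truncation, then obtains a fourth moment bound from Rosenthal's inequality and a deviation bound from Bernstein's inequality. These are combined through the Cauchy–Schwarz inequality in a decomposition of the risk. The levels that are not estimated are treated separately by a Besov embedding. The argument can also be organized around an oracle inequality, as in Donoho and Johnstone (1994) for Gaussian noise, or Reynaud-Bouret and Rivoirard (2008) for Poisson processes. The latter rests on a model selection argument and keeps a separate term for the levels that are not estimated.

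This note shortens the route in two places.

- The inequality $\exp(u\mathbf 1_{\{|u|\le1\}})\le1+u+u^2$ bounds an exponential moment of the truncated coefficient, centered at the *true* coefficient. The thresholding error is dominated pointwise by the oracle term plus the same exponential. So no bias estimate, fourth moment or tail probability is needed.
- Since $f^{(m)}$ is bounded, every coefficient that is not estimated is at most a constant times its threshold. All the levels therefore enter one sum, which is bounded by one computation for all $p$. This also widens the range of $s$.

The ingredients have clear antecedents. Bounding the exponential of a truncation by a quadratic polynomial is the idea of Catoni (2012, Proposition 2.1). He uses $1+u+u^2/2$ and nondecreasing influence functions; doubling the quadratic term accommodates the truncation used here. Our pointwise bound is a variant of the thresholding inequality associated with Delyon and Juditsky (1996); see Chesneau and Lecué (2006, equation (11)). The form of the oracle inequality is that of Donoho and Johnstone (1994), and its summation over a Besov ball is classical. Our contribution is the way these are combined, and none of the statistical results just cited is used in the proofs.

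Section 2 fixes the notation, Section 3 states the results with the theorem numbers of Chesneau (2014), and Section 4 proves them.

## 2. Preliminaries

Throughout, $C$ is a constant, possibly different at each occurrence, that depends only on the basis and on the fixed parameters of the statement at hand. It never depends on $n$, $j$ or $k$. We write $u_n\asymp v_n$ when $u_n/v_n$ stays between two positive constants. Resolution levels are specified in this form, so the way they are rounded does not matter.

### 2.1. Wavelet basis

As in Chesneau (2014), we use the wavelets on $[0,1]$ of Cohen *et al.* (1993), built from Daubechies wavelets of class $\mathcal C^m$. Put $\Lambda_j=\{0,\dots,2^j-1\}$. There is an integer $\tau$ such that, for each $\ell\ge\tau$,

$$\{\phi_{\ell,k}:k\in\Lambda_\ell\}\cup\{\psi_{j,k}:j\ge\ell,\ k\in\Lambda_j\}$$

is an orthonormal basis of $\mathbb L^2([0,1])$. All levels below are integers not smaller than $\tau$.

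These functions, including those at the boundary, are normalized dilates and translates of finitely many compactly supported functions. Both $\phi_{j,k}$ and $\psi_{j,k}$ vanish outside an interval $I_{j,k}$ of length at most $C2^{-j}$. At each level, a point lies in at most $C$ of these intervals. Consequently,

$$\|\phi_{j,k}^{(m)}\|_2+\|\psi_{j,k}^{(m)}\|_2\le C2^{mj},\qquad\|\psi_{j,k}\|_1\le C2^{-j/2},\tag{2.1}$$

and

$$\sup_{x\in[0,1]}\sum_{k\in\Lambda_j}\big(\phi_{j,k}^{(l)}(x)\big)^2\le C2^{(2l+1)j},\qquad l\in\{0,m\}.\tag{2.2}$$

### 2.2. Besov balls

Let $s,M>0$ and $p,r\in[1,\infty]$. For $h\in\mathbb L^2([0,1])$, put $c_{j,k}=\int_0^1h\phi_{j,k}$ and $d_{j,k}=\int_0^1h\psi_{j,k}$. Then $h\in B^s_{p,r}(M)$ means that

$$2^{\tau(1/2-1/p)}\|(c_{\tau,k})_k\|_{\ell^p}+\Big\|\Big(2^{j(s+1/2-1/p)}\|(d_{j,k})_k\|_{\ell^p}\Big)_{j\ge\tau}\Big\|_{\ell^r}\le M.$$

Set $q=\min(p,2)$. Since power means increase with the exponent, such an $h$ satisfies

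$$\Big(2^{-j}\sum_{k\in\Lambda_j}|d_{j,k}|^q\Big)^{1/q}\le M2^{-j(s+1/2)},\qquad j\ge\tau.\tag{2.3}$$

For the linear estimators we need one consequence of (2.3). If $s_*=s+1/2-1/q>0$, then $\|\cdot\|_{\ell^2}\le\|\cdot\|_{\ell^q}$ gives

$$\sum_{j\ge\ell}\sum_{k\in\Lambda_j}d_{j,k}^2\le M^2\sum_{j\ge\ell}2^{-2js_*}\le C2^{-2\ell s_*}.\tag{2.4}$$

## 3. Results

From now on, $c_{j,k}$ and $d_{j,k}$ are the coefficients of $f^{(m)}$.

### 3.1. Assumptions

We keep the first three assumptions of Chesneau (2014), with positive constants $C_1$ and $c_2$.

- **(K1)** $f^{(l)}(0)=f^{(l)}(1)=0$ for $l=0,\dots,m$.
- **(K2)** $|f^{(m)}|\le C_1$ on $[0,1]$.
- **(K3)** $g\ge c_2$ on $[0,1]$.

### 3.2. Wavelet estimators: known $g$

For $h\in\mathcal C^m([0,1])$, let

$$Z_i(h)=(-1)^m\frac{Y_i}{g(X_i)}h^{(m)}(X_i).$$

**Linear wavelet estimator.** Put

$$\hat f_1^{(m)}=\sum_{k\in\Lambda_{j_0}}\hat c_{j_0,k}\phi_{j_0,k},\qquad\hat c_{j,k}=\frac1n\sum_{i=1}^nZ_i(\phi_{j,k}).$$

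**Theorem 3.1.** *Assume (K1)–(K3), and let $f^{(m)}\in B^s_{p,r}(M)$ with $s_*=s+\min(1/2-1/p,0)>0$. If $2^{j_0}\asymp n^{1/(2s_*+2m+1)}$, then*

$$\mathbb E\|\hat f_1^{(m)}-f^{(m)}\|_2^2\le Cn^{-2s_*/(2s_*+2m+1)}.$$

**Hard thresholding wavelet estimator.** Fix $\theta,\kappa>0$, take $2^{j_1}\asymp n^{1/(2m+1)}$, and set

$$\varsigma_j=\theta2^{mj}\sqrt{\frac n{\ln n}},\qquad\lambda_j=\theta2^{mj}\sqrt{\frac{\ln n}n},\qquad\hat d_{j,k}=\frac1n\sum_{i=1}^nZ_i(\psi_{j,k})\mathbf 1_{\{|Z_i(\psi_{j,k})|\le\varsigma_j\}}.$$

The estimator is

$$\hat f_2^{(m)}=\sum_{k\in\Lambda_\tau}\hat c_{\tau,k}\phi_{\tau,k}+\sum_{j=\tau}^{j_1}\sum_{k\in\Lambda_j}\hat d_{j,k}\mathbf 1_{\{|\hat d_{j,k}|\ge\kappa\lambda_j\}}\psi_{j,k}.$$

How large $\kappa$ must be is determined by the constant

$$A=\frac{C_1^2+\mathbb E\xi_1^2}{c_2\theta^2}\,\sup_{j,k}2^{-2mj}\|\psi_{j,k}^{(m)}\|_2^2,\tag{3.1}$$

which is finite by (2.1).

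**Theorem 3.2.** *Assume (K1)–(K3), and let $\kappa>A+1$. Then*

$$\mathbb E\|\hat f_2^{(m)}-f^{(m)}\|_2^2\le C\Big(\frac{\ln n}n+\sum_{j=\tau}^\infty\sum_{k\in\Lambda_j}\min(d_{j,k}^2,\lambda_j^2)\Big).\tag{3.2}$$

*If moreover $f^{(m)}\in B^s_{p,r}(M)$ with $p,r\in[1,\infty]$ and $s>(2m+1)\max(1/p-1/2,0)$, then*

$$\mathbb E\|\hat f_2^{(m)}-f^{(m)}\|_2^2\le C\Big(\frac{\ln n}n\Big)^{2s/(2s+2m+1)}.\tag{3.3}$$

This contains Theorem 3.2 of Chesneau (2014). There, $\theta^2=(2/c_2)(C_1^2+\mathbb E\xi_1^2)\|\psi^{(m)}\|_2^2$ with $\psi$ the mother wavelet, and $\kappa$ is sufficiently large. The range is $s>0$ for $p\ge2$ and $s>(2m+1)/p$ for $p<2$. For example, when $m=p=1$, the condition $s>3$ becomes $s>3/2$. No upper bound on $s$ is needed, because the balls are defined through the coefficients.

### 3.3. Wavelet estimators: unknown $g$

Let $a_n=\lfloor n/2\rfloor$, and let $\hat g$ be any estimator of $g$ based on $U_n=(X_{a_n+1},\dots,X_n)$. Put $w=1/\hat g$ where $|\hat g|\ge c_2/2$, and $w=0$ elsewhere. The third estimator is

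$$\hat f_3^{(m)}=\sum_{k\in\Lambda_{j_2}}\tilde c_{j_2,k}\phi_{j_2,k},\qquad\tilde c_{j,k}=\frac{(-1)^m}{a_n}\sum_{i=1}^{a_n}Y_iw(X_i)\phi_{j,k}^{(m)}(X_i).$$

One choice of $\hat g$ is

$$\hat g=\sum_{k\in\Lambda_{j_3}}\Big(\frac1{n-a_n}\sum_{i=a_n+1}^n\phi_{j_3,k}(X_i)\Big)\phi_{j_3,k}.\tag{3.4}$$

**Theorem 3.3.** *Assume (K1)–(K3), and let $f^{(m)}\in B^s_{p,r}(M)$ with $s_*=s+\min(1/2-1/p,0)>0$. Then*

$$\mathbb E\|\hat f_3^{(m)}-f^{(m)}\|_2^2\le C\Big(\frac{2^{(2m+1)j_2}}n+2^{2mj_2}\,\mathbb E\|\hat g-g\|_2^2+2^{-2j_2s_*}\Big).\tag{3.5}$$

*Suppose also that $g\in B^{s_2}_{p_2,r_2}(M_2)$ with $s_o=s_2+\min(1/2-1/p_2,0)>0$, and put $\beta=2s_o/(2s_o+1)$. Use (3.4) with $2^{j_3}\asymp n^{1/(2s_o+1)}$, and take $2^{j_2}\asymp n^\nu$, where*

$$0<\nu\le\min\Big(\frac1{2s_*+2m+1},\frac\beta{2s_*+2m}\Big).\tag{3.6}$$

*Then $\mathbb E\|\hat f_3^{(m)}-f^{(m)}\|_2^2\le Cn^{-2s_*\nu}$.*

**Remark 3.1.** The bound (3.5) implies the first part of Theorem 3.3 of Chesneau (2014), whose middle term carries an extra factor $2^{j_2}$. The choice $\nu=\beta/(2s_*+2m+1)$ gives the second part, without the upper bound on $g$ assumed there. The largest $\nu$ in (3.6) gives a strictly faster rate, which equals that of Theorem 3.1 when $s_o\ge s_*+m$.

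**Conclusion and perspective.** Under (K1)–(K3), the three theorems of Chesneau (2014) follow from elementary inequalities and the basic properties of the wavelet basis. Adaptive estimation with unknown $g$ and dependent observations, both raised in that paper, are not treated here.

## 4. Proofs

Repeated integration from $0$, with (K1) and (K2), gives $|f|\le C_1$. For $h\in\mathcal C^m([0,1])$ we therefore have

$$\mathbb EZ_1(h)=(-1)^m\int_0^1fh^{(m)}=\int_0^1f^{(m)}h,\tag{4.1}$$

$$\mathbb EZ_1(h)^2=\int_0^1\frac{f^2+\mathbb E\xi_1^2}g\,(h^{(m)})^2\le\frac{C_1^2+\mathbb E\xi_1^2}{c_2}\|h^{(m)}\|_2^2.\tag{4.2}$$

In (4.1) we integrated by parts $m$ times; the boundary terms vanish by (K1). These two computations are as in Chesneau (2014). With (2.1), they give

$$\sum_{k\in\Lambda_j}\mathbb E(\hat c_{j,k}-c_{j,k})^2\le C\,\frac{2^{(2m+1)j}}n.\tag{4.3}$$

**Proof of Theorem 3.1.** By Parseval's identity, (4.3) and (2.4), the MISE is at most $C(2^{(2m+1)j_0}/n+2^{-2j_0s_*})$. Both terms have the stated order. $\square$

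The proof of Theorem 3.2 rests on the following bound for a single coefficient.

**Lemma 4.1.** *Let $A,\sigma>0$ and $n\ge2$. Let $Z_1,\dots,Z_n$ be i.i.d. with mean $d$ and $\mathbb EZ_1^2\le A\sigma^2$. Put*

$$\varsigma=\sigma\sqrt{\frac n{\ln n}},\qquad\lambda=\sigma\sqrt{\frac{\ln n}n},\qquad\hat d=\frac1n\sum_{i=1}^nZ_i\mathbf 1_{\{|Z_i|\le\varsigma\}}.$$

*If $\kappa>A+1$, then, with $C$ depending only on $A$ and $\kappa$,*

$$\mathbb E\big(\hat d\,\mathbf 1_{\{|\hat d|\ge\kappa\lambda\}}-d\big)^2\le C\Big(\min(d^2,\lambda^2)+\frac{\lambda^2}n\Big).$$

**Proof.** For every real $u$,

$$\exp\big(u\mathbf 1_{\{|u|\le1\}}\big)\le1+u+u^2.$$

Indeed, $e^u-1-u\le(e-2)u^2$ if $|u|\le1$, and $u+u^2>0$ if $|u|>1$. Apply this to $u=\pm Z_i/\varsigma$. By independence and $1+x\le e^x$,

$$\mathbb Ee^{\pm n\hat d/\varsigma}\le\Big(1\pm\frac d\varsigma+\frac{A\ln n}n\Big)^n\le e^{\pm nd/\varsigma}\,n^A.$$

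Let $W=|\hat d-d|/\lambda$. Since $n/\varsigma=(\ln n)/\lambda$, dividing by $e^{\pm nd/\varsigma}$ and adding the two inequalities gives

$$\mathbb E\,n^W\le2n^A.\tag{4.4}$$

Now let $\Delta=|\hat d\,\mathbf 1_{\{|\hat d|\ge\kappa\lambda\}}-d|$. Thresholding moves $\hat d$ by at most $\kappa\lambda$, so $\Delta\le(W+\kappa)\lambda$.

- If $W\le A+1$, then $\Delta\le2\kappa\lambda$. Moreover, either $\hat d$ is discarded and $\Delta=|d|$, or it is kept and $|d|\ge(\kappa-A-1)\lambda$. In both cases $\Delta\le C\min(|d|,\lambda)$.
- If $W>A+1$, then $(W+\kappa)^2\le C2^{W-A-1}\le Cn^{W-A-1}$.

Thus we always have

$$\Delta^2\le C\big(\min(d^2,\lambda^2)+\lambda^2n^{W-A-1}\big).$$

Take expectations and use (4.4). $\square$

**Proof of Theorem 3.2.** By Parseval's identity, the MISE is the sum of the mean squared errors of the coefficients. The scaling coefficients contribute at most $C/n$, by (4.3).

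For $j\le j_1$, apply Lemma 4.1 to $Z_i(\psi_{j,k})$ with $\sigma=\theta2^{mj}$. Its hypotheses hold by (4.1), (4.2) and (3.1). The remainder terms add up to at most

$$C\sum_{j=\tau}^{j_1}\frac{2^j\lambda_j^2}n\le C\,\frac{2^{(2m+1)j_1}}n\,\frac{\ln n}n\le C\,\frac{\ln n}n.$$

For $j>j_1$, the squared error is $d_{j,k}^2$. Here $n\le C2^{(2m+1)j}$, so (K2) and (2.1) give

$$|d_{j,k}|\le C_1\|\psi_{j,k}\|_1\le C2^{-j/2}\le C2^{mj}n^{-1/2}\le C\lambda_j.$$

Hence $d_{j,k}^2\le C\min(d_{j,k}^2,\lambda_j^2)$, and (3.2) follows.

To bound the sum in (3.2), put $L=(n/\ln n)^{1/(2s+2m+1)}$ and $t_j=2^j/L$, so that

$$2^j\lambda_j^2=\theta^2L^{-2s}t_j^{2m+1},\qquad\frac{2^{-j(s+1/2)}}{\lambda_j}=\theta^{-1}t_j^{-(s+m+1/2)}.$$

With $q=\min(p,2)$, we have $\min(x^2,1)\le\min(|x|^q,1)$ for all real $x$. So (2.3) yields

$$\sum_{k\in\Lambda_j}\min(d_{j,k}^2,\lambda_j^2)\le2^j\lambda_j^2\min\Big(1,\,2^{-j}\sum_{k\in\Lambda_j}\Big|\frac{d_{j,k}}{\lambda_j}\Big|^q\Big)\le CL^{-2s}\min\big(t_j^{2m+1},t_j^{-b}\big),$$

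where $b=q(s+m+1/2)-(2m+1)$. The hypothesis on $s$ says exactly that $b>0$. Since $t_{j+1}=2t_j$, the geometric sums $\sum_{t_j\le1}t_j^{2m+1}$ and $\sum_{t_j>1}t_j^{-b}$ are bounded independently of $L$. Finally, $\ln n/n\le L^{-2s}$. The right side of (3.2) is therefore at most $CL^{-2s}$, which is (3.3). $\square$

**Proof of Theorem 3.3.** Write $j=j_2$. We have

$$|w|\le\frac2{c_2},\qquad|wg-1|\le\frac2{c_2}|\hat g-g|.\tag{4.5}$$

For the second inequality, note that $wg-1=(g-\hat g)/\hat g$ where $|\hat g|\ge c_2/2$. Elsewhere, $|wg-1|=1$ and $|\hat g-g|>c_2/2$ by (K3).

Given $U_n$, each $\tilde c_{j,k}$ is an average of $a_n$ i.i.d. variables. By (4.5) and (2.2), the conditional variances add up to at most

$$\frac4{c_2^2a_n}\,\mathbb E\Big(Y_1^2\sum_{k\in\Lambda_j}\phi_{j,k}^{(m)}(X_1)^2\Big)\le C\,\frac{2^{(2m+1)j}}n.$$

By (4.1), the conditional bias of $\tilde c_{j,k}$ is $B_k=(-1)^m\int_0^1f\,(wg-1)\,\phi_{j,k}^{(m)}$. Apply the Cauchy–Schwarz inequality on $I_{j,k}$, then (2.1), (4.5) and the bounded overlap of these intervals:

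$$\sum_{k\in\Lambda_j}B_k^2\le C2^{2mj}\sum_{k\in\Lambda_j}\int_{I_{j,k}}(\hat g-g)^2\le C2^{2mj}\|\hat g-g\|_2^2.$$

Taking expectations and using Parseval's identity with (2.4) proves (3.5).

The coefficients in (3.4) are unbiased for those of $g$. By (2.2) with $l=0$, their variances add up to at most $C2^{j_3}/n$. Applying (2.4) to $g$, we get

$$\mathbb E\|\hat g-g\|_2^2\le C\Big(\frac{2^{j_3}}n+2^{-2j_3s_o}\Big)\le Cn^{-\beta}.$$

The right side of (3.5) is thus at most $C(n^{(2m+1)\nu-1}+n^{2m\nu-\beta}+n^{-2s_*\nu})$. By (3.6), neither of the first two terms exceeds the third. $\square$

## References

- Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study, *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48, 1148-1185. arXiv:1009.2048.
- Chaubey, Y.P., Chesneau, C. and Doosti, H. (2013). Adaptive wavelet estimation of a density from mixtures under multiplicative censoring, *preprint*. Cited as quoted in the Appendix of Chesneau (2014).
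- Chesneau, C. (2014). A note on wavelet estimation of the derivatives of a regression function in a random design setting, *preprint*, hal-00925546.
- Chesneau, C. and Lecué, G. (2006). Adapting to unknown smoothness by aggregation of thresholded wavelet estimators, arXiv:math/0612546.
- Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms, *Applied and Computational Harmonic Analysis*, 1, 54-81.
- Delyon, B. and Juditsky, A. (1996). On minimax wavelet estimators, *Applied and Computational Harmonic Analysis*, 3, 215-228.
- Donoho, D.L. and Johnstone, I.M. (1994). Ideal spatial adaptation by wavelet shrinkage, *Biometrika*, 81, 425-455.
- Donoho, D.L., Johnstone, I.M., Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding, *Annals of Statistics*, 24, 508-539.
- Prakasa Rao, B.L.S. (1996). Nonparametric estimation of the derivatives of a density by the method of wavelets, *Bulletin of Informatics and Cybernetics*, 28, 91-100.
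- Reynaud-Bouret, P. and Rivoirard, V. (2008). Near optimal thresholding estimation of a Poisson intensity on the real line, arXiv:0810.5204.
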